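# SHARP DIMENSION LIMITS FOR GENERALIZED HESSIAN CRITERIA IN NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a local Nash equilibrium, with $\mathcal C^2$ costs and closed convex strategy sets, at which every agent satisfies the strong second-order condition. Rockafellar asked for a pointwise criterion for its strong stability that extends the generalized Hessian criterion for one agent. Let $n_1\ge\dots\ge n_N$ be the dimensions of the strategy spaces. We prove that the Jacobian of the game and the generalized Hessians of the strategy sets determine strong stability if and only if $n_1\le2$ or $n_2+\dots+n_N\le1$. A coderivative kernel condition is then the criterion. For semialgebraic strategy sets, the same data determine strong stability if and only if $n_1\le3$ or $n_2+\dots+n_N\le1$.

**Keywords:** *Nash equilibrium, strong stability, generalized Hessians, Aubin property, semialgebraic sets*

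## 1 Introduction

An agent who minimizes a smooth function over a convex set can recognize a strongly stable solution from second-order information at that solution. We determine how far this remains true when several agents interact.

Agent $k=1,\dots,N$ chooses $x_k$ in a nonempty closed convex set $C_k\subset\mathbb R^{n_k}$ and has a $\mathcal C^2$ cost $f_k(x_k,x_{-k})$. Put $C=C_1\times\dots\times C_N\subset\mathbb R^n$ and $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$. When the costs are tilted to $f_k-v_k\cdot x_k$, the variational equilibria form the set
$$E(v)=\{x\mid v-F(x)\in N_C(x)\}.\tag{1.1}$$
Fix $\bar x\in E(0)$, and let $\bar z=-F(\bar x)$ and $H=\nabla F(\bar x)$. The following notion is from [14, Definition 3.3].

**Definition 1.1** (strong stability). *The equilibrium $\bar x$ is strongly stable if there are neighborhoods $V$ of $0$ and $X=X_1\times\dots\times X_N$ of $\bar x$ such that, for $v\in V$, the set $E(v)\cap X$ is a single point $x(v)$, Lipschitz in $v$, and each $x_k(v)$ is the unique minimizer of $f_k(x_k,x_{-k}(v))-v_k\cdot x_k$ over $C_k\cap X_k$.*

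The *generalized Hessian* of $C_k$ is the coderivative $G_k=D^*N_{C_k}(\bar x_k|\bar z_k)$. Thus $u\in G_k(w)$ means that $(u,-w)$ is a limiting normal to $\operatorname{gph}N_{C_k}$ at $(\bar x_k,\bar z_k)$. The tangent cone there is the graph of the *graphical derivative* of $N_{C_k}$. The strong second-order condition for agent $k$ is
$$w\cdot H_{kk}w+w\cdot u>0\quad\text{whenever }u\in G_k(w),\ w\ne0.\tag{1.2}$$
For one agent it is equivalent to strong stability [13], [14, Theorem 2.5].

*We assume (1.2) for every agent.* Otherwise second-order information fails for an elementary reason. The two unconstrained games $f_1=\pm x_1^4+x_1x_2$, $f_2=x_2^2+x_1x_2$ have the same quadratic expansions, and the origin is strongly stable only for the plus sign. (Some such hypothesis is therefore also needed in [14, Theorem 3.4], which we do not use.)

Rockafellar [14] closes by asking for a pointwise criterion for several agents that builds on (1.2). For polyhedral sets he conjectures that it suffices to add nonsingularity of $H$ relative to the critical subspace. This is not enough. With $C_1=C_2=\mathbb R_+$ and $f_1=f_2=\frac12x_1^2+2x_1x_2+\frac12x_2^2$, the conjectured conditions hold at the origin, but the tilt $(\varepsilon,\varepsilon)$ with $\varepsilon>0$ has the equilibria $(\varepsilon,0)$, $(0,\varepsilon)$ and $(\varepsilon/3,\varepsilon/3)$.

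A better candidate is the *kernel condition*
$$0\in H^{\mathsf T}w+G_1(w_1)\times\dots\times G_N(w_N)\ \Longrightarrow\ w=0,\tag{1.3}$$
which is Mordukhovich's criterion for the Aubin property of $E$. It implies local single-valuedness for polyhedral sets, by Dontchev and Rockafellar [3], and for $\mathcal C^2$-cone reducible sets, by Ma and Sun [9]. Diao, Dai and Zhang [2] apply the polyhedral theory to the KKT systems of games.

In general the Aubin property permits branching. Kummer showed this for a planar gradient mapping (see [6]), and Ma and Sun [9, Section 5] for a semialgebraic convex set in $\mathbb R^3$. For definable prox-regular subdifferentials, Ouyang and Milzarek [12] detect branching with further information, the second subderivative. These results leave open whether some test other than (1.3), using only $H$ and the $G_k$, could succeed.

**Definition 1.2** (pointwise criterion). *The data of an equilibrium are $(\bar x,\bar z,H,G_1,\dots,G_N)$. A class of games admits a pointwise criterion if, among its equilibria satisfying (1.2), any two with the same data are both strongly stable or both not.*

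**Theorem 1.3** (existence of pointwise criteria). *Fix $n_1\ge\dots\ge n_N\ge1$ and put $n_-=n_2+\dots+n_N$.*

*(a) The games with these dimensions admit a pointwise criterion if and only if $n_1\le2$ or $n_-\le1$. In those cases strong stability is equivalent, under (1.2), to (1.3). In all other cases there is no criterion even if the graphical derivatives of the $N_{C_k}$ are added to the data.*

*(b) The games with these dimensions and semialgebraic strategy sets admit a pointwise criterion if and only if $n_1\le3$ or $n_-\le1$. When $n_1=3$ and $n_-\ge2$, condition (1.3) is not such a criterion.*

The positive part of (a) extends the Dontchev–Rockafellar theorem to products of arbitrary planar convex sets. The positive part of (b) says that, for one more dimension, generalized Hessians still see the branching that (1.3) misses. It asserts that the data suffice, and does not supply a formula as simple as (1.3).

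The negative parts exclude every test based on these data. They do not concern the strict graphical derivative, which records all limits of secants and always characterizes Lipschitz invertibility [6]. Pairs of indistinguishable problems were used in [5] to show that finitely many derivatives of degenerate constraints, namely those up to second order, do not determine tilt stability. In our pairs the generalized Hessians themselves agree.

## 2 Reduction to the normal map

We write $\hat\partial$ and $\partial$ for regular and limiting subgradients. A Lipschitz mapping has $D^*\Phi(y)(w)=\partial(w\cdot\Phi)(y)$. Call a Lipschitz mapping $\Phi:\mathbb R^n\to\mathbb R^n$

- *regular* at $\bar y$ if $0\notin D^*\Phi(\bar y)(w)$ for all $w\ne0$;
- *invertible* at $\bar y$ if $|\Phi(y)-\Phi(y')|\ge c|y-y'|$ near $\bar y$, for some $c>0$.

Regularity is equivalent to metric regularity [15, 9.43] and makes $\Phi$ open near $\bar y$. By invariance of domain, invertibility means having a Lipschitz local inverse. It is equivalent to regularity plus local injectivity. A positively homogeneous mapping that is regular at $0$ is regular everywhere, and we simply call it regular.

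With $\Pi$ denoting projection, define
$$p_k(y_k)=\Pi_{C_k}(\bar x_k+\bar z_k+y_k)-\bar x_k,\qquad \Phi(y)=y+(H-I)p(y),\tag{2.1}$$
where $p(y)=(p_1(y_1),\dots,p_N(y_N))$. Each $p_k$ is a Lipschitz gradient mapping with $p_k(0)=0$, and $\operatorname{gph}N_{C_k}$ has the bi-Lipschitz parameterization
$$y_k\mapsto(\bar x_k+p_k(y_k),\ \bar z_k+y_k-p_k(y_k)).\tag{2.2}$$
Consequently $u\in G_k(w)$ if and only if $-w\in D^*p_k(0)(-u-w)$, so $G_k$ and $D^*p_k(0)$ determine each other. Separability gives
$$D^*\Phi(0)(w)=w+\prod_kD^*p_k(0)\big((H^{\mathsf T}w-w)_k\big).\tag{2.3}$$

**Lemma 2.1** (normal map). *Condition (1.3) holds if and only if $\Phi$ is regular at $0$. Under (1.2), $\bar x$ is strongly stable if and only if $\Phi$ is invertible at $0$.*

**Proof.** The first claim follows from (2.3). By Robinson's theorem [14, Theorem 1.3], $E$ has a single-valued Lipschitz localization exactly when its linearization does. In the coordinates (2.2), that linearization is $\Phi(y)=v$.

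It remains to get local optimality. By (1.2) and [14, Theorem 2.5], for $(v_k,x_{-k})$ near $(0,\bar x_{-k})$ the problem of agent $k$ has exactly one stationary point near $\bar x_k$, and this point is the unique minimizer over a fixed neighborhood. □

We use the following approximation property [15, 8.47].

(A) *If continuous functions $q^\nu$ converge locally uniformly to $q$ and $u\in\partial q(y)$, then along a subsequence there are $y^\nu\to y$ and $u^\nu\in\hat\partial q^\nu(y^\nu)$ with $u^\nu\to u$.*

A *blow-up* of a Lipschitz mapping $\Phi$ at $\bar y$ is a locally uniform limit $\Psi$ of mappings $[\Phi(y^\nu+\tau^\nu\,\cdot)-\Phi(y^\nu)]/\tau^\nu$, where $y^\nu\to\bar y$ and $\tau^\nu\downarrow0$. By (A),
$$D^*\Psi(y)(w)\subset D^*\Phi(\bar y)(w)\quad\text{for all }y,w.\tag{2.4}$$
Blow-ups of $\Psi$ are again blow-ups of $\Phi$ at $\bar y$. If $\Phi$ is invertible at $\bar y$, all its blow-ups there are injective. If it is not, Arzelà–Ascoli gives a blow-up that vanishes at a unit vector.

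**Lemma 2.2** (flattening). *Suppose $\bar z_k\ne0$. Choose orthonormal coordinates $(u,t)\in\mathbb R^{n_k-1}\times\mathbb R$ with $\bar x_k=0$ and $\bar z_k=(0,-\bar\lambda)$, $\bar\lambda>0$. Put*
$$g(u)=\bar\lambda\inf\{t\mid(u,t)\in C_k\},\qquad p^0(\eta,s)=\big((I+\partial g)^{-1}(\eta),0\big).$$
*Then $p_k$ and $p^0$ have the same coderivative and graphical derivative at $0$. Replacing $p_k$ by $p^0$ does not affect invertibility of $\Phi$ at $0$.*

**Proof.** Since $t\ge0$ on $C_k$, the function $g$ is lsc and convex, with minimum $g(0)=0$. With $p^0$ in place of $p_k$, formula (2.2) locally parameterizes the set of pairs $((u,0),(b,-\lambda))$ with $b\in\partial g(u)$ and $\lambda>0$. The mapping
$$\Theta:((u,0),(b,-\lambda))\mapsto((u,g(u)/\bar\lambda),(\lambda b/\bar\lambda,-\lambda))$$
takes this set homeomorphically onto a relatively open part of $\operatorname{gph}N_{C_k}$ and fixes $(\bar x_k,\bar z_k)$.

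We have $|g(u)-g(u')|\le\max(|b|,|b'|)\,|u-u'|$. Hence $\Theta$ changes differences of points by a relative error that tends to zero at $(\bar x_k,\bar z_k)$. This preserves the tangent cone and the existence of the lower bound defining invertibility. It also makes $\varepsilon$-normals correspond to $(\varepsilon+o(1))$-normals. Limiting normals are the limits of $\varepsilon$-normals as $\varepsilon\downarrow0$ [10, Theorem 1.6], so they are preserved too. □

Standard facts about semialgebraic sets, including generic smoothness, curve selection and dimension theory, are taken from [1]. In particular, a semialgebraic Lipschitz mapping has a semialgebraic directional derivative $\Phi'(y;\cdot)$ at each point. The next lemma is known; compare [12].

**Lemma 2.3** (degree). *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be semialgebraic, Lipschitz and regular at $\bar y$. Then $\Psi=\Phi'(\bar y;\cdot)$ is regular and vanishes only at $0$. A dense set of points have exactly $|\deg\Psi|\ge1$ preimages under $\Psi$, and*
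$$\Phi\text{ is invertible at }\bar y\iff|\deg\Psi|=1\iff\Psi\text{ is injective}.$$

**Proof.** An open continuous semialgebraic mapping from a domain in $\mathbb R^n$ to $\mathbb R^n$ has finite fibers, and its Jacobian determinant does not change sign (Dinh and Pham; see [12, Theorem 2.3]). So $\bar y$ is isolated in its fiber, and metric regularity gives $|\Phi(y)-\Phi(\bar y)|\ge c|y-\bar y|$ locally. Thus $\Psi$ vanishes only at $0$, and $d=\deg\Psi$ is the local degree of $\Phi$.

Generic values near $\Phi(\bar y)$ then have exactly $|d|$ preimages near $\bar y$. By openness, $d\ne0$ and no nearby value has more. The same argument applies to $\Psi$, which is regular by (2.4). □

The last preliminary is a special case of the index theorem of Ma and Sun [9, Theorem 3.4]. We follow their plan, which becomes short for cones.

**Lemma 2.4** (cones). *Let $K\subset\mathbb R^n$ be a closed convex semialgebraic cone and let $A,B$ be $n\times n$ matrices. If $\Psi=A+B\Pi_K$ is regular, it is injective.*

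**Proof.** Replacing $K$ by $K+K^\perp$ changes $\Pi_K$ by a linear map, so assume $\operatorname{int}K\ne\emptyset$. Openness makes $A+B$ nonsingular. After composing with its inverse, we may write $\Psi(y)=x+Az$, where $x=\Pi_Ky$ and $z=y-x$ lies in the polar cone $K^\circ$. By Lemma 2.3 it suffices to show that the open set
$$\Omega=\{y\notin K\mid\Psi(y)\in\operatorname{int}K\}$$
is empty. We use downward induction on the dimension of $L=K\cap(-K)$. The case $L=\mathbb R^n$ is trivial.

Suppose $x+z\in\Omega$ with $x\notin L$. The cone $K'=T_K(x)$ has a larger lineality space, and the mapping associated with it is the regular mapping $\Psi'(x;\cdot)$. This sends $z\notin K'$ to $Az\in\operatorname{int}K-x\subset\operatorname{int}K'$, contrary to the induction hypothesis.

Hence $\Omega\subset L+K^\circ$, where $\Psi$ agrees with a linear map $M$. If $\Omega\ne\emptyset$, then $M$ is nonsingular and $M\Omega$ is open. It is also closed in $\operatorname{int}K$, since a point of $K$ mapped into $\operatorname{int}K$ is itself interior. So the closed convex cone $M(L+K^\circ)$ contains $K$. It contains $AK^\circ$ as well, and therefore the range of $\Psi$. But $L+K^\circ\ne\mathbb R^n$, whereas an open homogeneous mapping is onto. □

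## 3 The kernel condition in low dimensions

By Lemma 2.1, condition (1.3) is always necessary for strong stability. We prove sufficiency in two situations.

**Theorem 3.1** (planar and polyhedral strategy sets). *Suppose that for each $k$, either $n_k\le2$ or $C_k$ is polyhedral. Then (1.3) implies that $\Phi$ is invertible at $0$.*

**Proof.** Let $\Psi=I+(H-I)\rho$ be a blow-up of $\Phi$ at $0$, with each $\rho_k$ a blow-up of $p_k$, and let $\Psi(d)=0$. For each $k$ we will find a point $a_k$ and a mapping $\mu_k=A_k+B_k\Pi_{K_k}$, with $K_k$ a polyhedral cone, such that
$$D^*\mu_k(0)(w)\subset D^*p_k(0)(w)\ \ \forall w,\qquad \mu_k(a_k+d_k)-\mu_k(a_k)=\rho_k(d_k).\tag{3.1}$$
Then $I+(H-I)\mu$ is regular by (2.3) and injective by Lemma 2.4. It takes the same value at $a$ and $a+d$, so $d=0$, as required. We drop the index $k$.

If $C$ is polyhedral, then $p=\Pi_K$ near $0$, where $K=T_C(\bar x)\cap\bar z^\perp$ [4, Lemma 2E.4]. The set $\operatorname{gph}\Pi_K-\operatorname{gph}\Pi_K$ is a finite union of polyhedral cones. It is thus a closed cone and contains $(d,\rho(d))$. Take $\mu=\Pi_K$.

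Otherwise $C$ is a planar set with interior. For some $(x^\nu,z^\nu)\to(\bar x,\bar z)$ in $\operatorname{gph}N_C$,
$$\rho(y)=\lim\Pi_{C^\nu}(\zeta^\nu+y),\qquad C^\nu=(C-x^\nu)/\tau^\nu,\qquad\zeta^\nu=z^\nu/\tau^\nu\in N_{C^\nu}(0).$$
After passing to a subsequence, there are two cases.

*Case 1: $\zeta^\nu$ and $C^\nu$ converge.* If $\bar x$ is interior, the limit set is the plane. If not, $C$ is locally the epigraph of a finite convex function of one variable, whose slopes tend to its two one-sided derivatives at $\bar x$. The limit set is then the plane, a half-plane or a wedge. In every case it is a translate of a polyhedral cone $K$, so $\rho=\Pi_K(a+\cdot)-\Pi_K(a)$ for some $a$. By (2.4), $\mu=\Pi_K$ satisfies (3.1).

*Case 2: $|\zeta^\nu|\to\infty$ and $\zeta^\nu/|\zeta^\nu|$ converges.* For $q=\Pi_{C^\nu}(\zeta^\nu+y)$ we have $|q|\le|y|$ and
$$0\ge\zeta^\nu\cdot q\ge(q-y)\cdot q\ge-|y|^2.$$
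So the values of $\rho$ are orthogonal to the limiting direction. Being a gradient mapping, $\rho$ has the form $\rho(y_1,y_2)=(\varphi(y_1),0)$ in suitable orthonormal coordinates.

Let $\alpha$ and $\beta$ be the essential infimum and supremum of $\varphi'$. If $\alpha=\beta$, take $\mu=\rho$. Otherwise none of the functions $\varphi_s(t)=\varphi(t)-st$ with $\alpha<s<\beta$ is monotone. If $\varphi_s$ has no local minimum, it strictly increases up to some point and then strictly decreases. If $\varphi_{s'}$ has no local maximum, it does the reverse. These cannot both happen, since comparison near $-\infty$ would give $s<s'$ and comparison near $+\infty$ would give $s>s'$.

Suppose every $\varphi_s$ has a local minimum, and take $\mu(y)=(\max\{\alpha y_1,\beta y_1\},0)$. Its coderivative at $0$ is $w_1[\alpha,\beta]\times\{0\}$ for $w_1\ge0$ and $w_1\{\alpha,\beta\}\times\{0\}$ for $w_1<0$. Every $s\in(\alpha,\beta)$ is a regular subgradient of $\varphi$ somewhere, and $\alpha,\beta$ are limits of derivatives of $\varphi$. So (2.4) gives the inclusion in (3.1). As $a$ varies, $\mu(a+d)-\mu(a)$ covers $d_1[\alpha,\beta]\times\{0\}$, which contains $\rho(d)$.

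If instead every $\varphi_s$ has a local maximum, use min in place of max. □

**Proposition 3.2** (one opposing variable). *If $n_-\le1$, then (1.2) and (1.3) imply that $\Phi$ is invertible at $0$.*

**Proof.** The mapping $y_1\mapsto y_1+(H_{11}-I)p_1(y_1)$ is invertible at $0$ by (1.2) and [14, Theorem 2.5]. This settles $N=1$. If $N=2$ and $n_2=1$, it follows that $\Xi(y)=(\Phi_1(y),y_2)$ is invertible at $0$. The mapping $\Phi\circ\Xi^{-1}$ is locally open and has the form $(v_1,y_2)\mapsto(v_1,h(v_1,y_2))$. Each $h(v_1,\cdot)$ is therefore open on an interval, hence strictly monotone. So $\Phi$ is locally injective as well as regular. □

## 4 Semialgebraic sets in three dimensions

By Lemma 2.3, in the semialgebraic case the only missing information is the directional derivative. After flattening, a set in $\mathbb R^3$ contributes a planar gradient mapping. Its coderivative turns out to record the nonlinear part of its directional derivative, up to sign. The argument is modeled on the description of limits of tangent spaces by Lê and Teissier [8] and by O'Shea and Wilson [11].

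A *bend* of a positively homogeneous mapping of the plane is a point of the unit circle $S$ near which the mapping is not linear.

**Lemma 4.1** (recovery of bends). *Let $p,\tilde p:\mathbb R^2\to\mathbb R^2$ be semialgebraic Lipschitz gradient mappings that vanish at $0$ and have the same coderivative there. Let $\rho,\tilde\rho$ be their directional derivatives at $0$. At every bend $e$ of $\tilde\rho$,*
$$\tilde\rho(e)=\rho(e)\quad\text{or}\quad\tilde\rho(e)=-\rho(-e).\tag{4.1}$$

**Proof.** Let $\Sigma\subset\mathbb R^4$ be the graph of the common coderivative. For $e\in S$ put
$$Z_e=\{(w,u)\mid w\cdot\rho(e)=u\cdot e\},\qquad Q=\{(w,u)\mid w\cdot\rho(e')\ge u\cdot e'\ \ \forall e'\in S\}.$$
The set $Q\subset\Sigma$ consists of the pairs with $u\in\hat\partial(w\cdot p)(0)$. Define $\tilde Z_e$ and $\tilde Q$ in the same way. Then (4.1) says that the hyperplane $\tilde Z_e$ equals some $Z_{e'}$.

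*Step 1. There is a finite set $S_0\subset S$, off which $\rho$ is $\mathcal C^2$, such that*
$$\Sigma\subset Q\cup\bigcup_{e\in S_0}Z_e\cup\Delta,\qquad\Delta=\{(w,\nabla\rho(e)w)\mid w\in\mathbb R^2,\ e\in S\setminus S_0\}.\tag{4.2}$$

The triples $(|y|,y/|y|,\nabla p(y))$, taken where $y\ne0$ and $p$ is $\mathcal C^1$, form a two-dimensional semialgebraic set. Its frontier has dimension at most one. So the set $J_e$ of limits of $\nabla p(y)$, as $y\to0$ and $y/|y|\to e$, is finite for all but finitely many $e$. Put the exceptions into $S_0$. Add the finitely many directions along which nonsmooth points of $p$ approach $0$, and those where $\rho$ is not $\mathcal C^2$.

For $e\notin S_0$, the mapping $p$ is $\mathcal C^1$ on small truncated sectors around the direction $e$. Thus $J_e$ is a decreasing intersection of compact connected sets, and so it is a single matrix $P$. The Lipschitz constant of $p-P$ on these sectors tends to zero, which gives $P=\nabla\rho(e)$.

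Now let $(w,u)\in\Sigma\setminus Q$. Then $u$ is a limit of regular subgradients of $w\cdot p$ at nonzero points tending to $0$ in some direction $e$. If $e\notin S_0$, then $(w,u)\in\Delta$. In any case, curve selection gives semialgebraic arcs with
$$|y(t)|=t,\qquad y(t)/t\to e,\qquad u(t)\in\hat\partial(w\cdot p)(y(t)),\qquad u(t)\to u.$$
For small $t>0$, both $y$ and $p\circ y$ are differentiable, so $u(t)\cdot\dot y(t)=\frac d{dt}\,w\cdot p(y(t))$. Derivatives of semialgebraic functions have one-sided limits, which l'Hôpital's rule identifies here. We get $u\cdot e=w\cdot\rho(e)$, proving (4.2).

*Step 2. Tangent spaces of $\Delta$.* Parameterize $e$ by its angle $\theta$, and write $P(\theta)=\nabla\rho(e)$. This matrix is symmetric and satisfies $Pe=\rho(e)$. Differentiating gives $P'e=0$. Hence the mapping $(w,\theta)\mapsto(w,P(\theta)w)$ has both its value and the range of its differential in $Z_e$. The range equals $Z_e$ exactly when $P'(\theta)w\ne0$.

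*Step 3. Every three-dimensional semialgebraic $\mathcal C^1$ manifold $W\subset\Sigma\setminus\operatorname{int}Q$ has some $Z_{e'}$ as its tangent space at some point.*

By (4.2), a relatively open piece of $W$ lies in $\operatorname{bd}Q$, in one $Z_{e'}$, or in $\Delta$. At a point of $\operatorname{bd}Q$, one of the defining inequalities is active, by compactness of $S$. Its linear form then has a local minimum on $W$, which identifies the tangent space. The second case is immediate. In the third case, the parameters of rank less than three have an image of dimension at most two. So an open set of parameters of rank three is mapped into $W$, and Step 2 applies.

*Step 4. Conclusion.* By (4.2), $\Sigma\setminus Q$ has empty interior, so $\operatorname{int}\tilde Q\subset Q$. By symmetry, $\operatorname{int}\tilde Q=\operatorname{int}Q$. No hyperplane $\tilde Z_e$ meets this set. The bends of $\tilde\rho$ form a finite union of points and closed arcs. Since (4.1) is a closed condition, it suffices to verify it at isolated bends and somewhere in every open arc of bends.

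In an open arc of bends, $\tilde P'$ cannot vanish at all smooth points. Step 2 and (2.4), applied to $\tilde\rho$, give a three-dimensional manifold $W\subset\Sigma\setminus\operatorname{int}Q$ whose tangent spaces are hyperplanes $\tilde Z_e$ with $e$ in that arc. Apply Step 3.

On the two sides of an isolated bend $e$, the mapping $\tilde\rho$ is given by distinct symmetric matrices $P_\pm$ that agree on $e$. So $P_+-P_-=c\,bb^{\mathsf T}$, where $c\ne0$ and $b\perp e$ points to the plus side. Near $e$,
$$w\cdot\tilde\rho(y)=P_-w\cdot y+c(b\cdot w)\max\{b\cdot y,0\}.$$
By (2.4), $\Sigma$ contains all pairs $(w,P_-w+tb)$ with $0<t<c(b\cdot w)$. These fill an open subset of $\tilde Z_e$, and Step 3 applies again. □

The unknown signs in (4.1) cannot create branching.

**Lemma 4.2** (transfer of injectivity). *In the setting of Lemma 4.1, let $A,B$ be $2\times2$ matrices. If $\Psi=A+B\rho$ is injective and $\tilde\Psi=A+B\tilde\rho$ is regular, then $\tilde\Psi$ is injective.*

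**Proof.** The odd function $\det(\Psi(e),\Psi(-e))$ vanishes at some $e_0\in S$. By injectivity, the vectors $\Psi(\pm e_0)$ have opposite directions. Thus the homeomorphism $\Psi$ maps the line $\mathbb Re_0$ onto a line, and its two sides onto the two sides of that line. So there are nonzero linear forms $\ell,\ell'$ with $\operatorname{sign}\ell'(\Psi(y))=\operatorname{sign}\ell(y)$ for all $y$. The same identity holds for $-\Psi(-y)$. By (4.1), the function $\chi=\ell'\circ\tilde\Psi$ has the sign of $\ell$ at every bend of $\tilde\rho$.

If there are no bends, $\tilde\Psi$ is linear and open, and we are done. Otherwise call the components of their complement in $S$ *gaps*. On each gap, $\chi$ is a linear form, which is nonzero by openness. A gap containing neither of $\pm e_0$ lies in a half-circle, and $\chi$ has the same weak sign at both its ends. Such a gap contains no zero of $\chi$.

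All zeros of $\chi$ on $S$ therefore lie in the at most two bends or gaps that contain $\pm e_0$. A gap contains at most two zeros. It contains two only if it is longer than a half-circle, and at most one gap is that long. Hence $\chi$ has at most three zeros on $S$. It has at least $2|\deg\tilde\Psi|$ of them, so Lemma 2.3 gives injectivity. □

To pass to many agents we use Federer's method of dimension reduction. The corresponding reduction to codimension two for piecewise linear mappings is in [7].

**Theorem 4.3** (the data suffice). *Consider two equilibria that satisfy (1.2), have semialgebraic strategy sets, and have the same data. Suppose that for each $k$, either $n_k\le3$ or $\bar z_k=0$. If one equilibrium is strongly stable, so is the other.*

**Proof.** We may exchange the sets one at a time, so suppose only the $k$th set differs. If $\bar z_k=0$, let $\eta=y_k$. If $\bar z_k\ne0$, apply Lemma 2.2 and let $\eta$ be the first $n_k-1\le2$ coordinates of $y_k$. With $\xi$ denoting all other coordinates, the normal maps are
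$$\Phi(\xi,\eta)=\Gamma(\xi)+A\eta+Bp(\eta),\qquad\tilde\Phi(\xi,\eta)=\Gamma(\xi)+A\eta+B\tilde p(\eta).$$
All these mappings are semialgebraic and Lipschitz. Here $p,\tilde p$ are gradient mappings with the same coderivative at $0$; let $\rho,\tilde\rho$ be their directional derivatives there. Suppose $\Phi$ is invertible at $0$ and $\tilde\Phi$ is not. Both are regular at $0$, by (2.3).

Consider $\tilde\Phi'(0;\cdot)$ and all mappings obtained from it by repeatedly taking directional derivatives. They are regular and positively homogeneous, and they have the form
$$\Psi(\xi,\eta)=\Gamma^\sharp(\xi)+A\eta+B\rho^\sharp(\eta),$$
where $\Gamma^\sharp$ and $\rho^\sharp$ are blow-ups at $0$ of $\Gamma$ and $\tilde\rho$. By Lemma 2.3, at least one of them is not injective. Among those, choose $\Psi$ so that the subspace
$$L=\{l\mid\Psi(y+tl)=\Psi(y)+t\Psi(l)\ \ \forall y\in\mathbb R^n,\ t\in\mathbb R\}$$
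has the largest dimension. For $y\notin L$, the corresponding subspace of $\Psi'(y;\cdot)$ contains $L+\mathbb Ry$. So $\Psi'(y;\cdot)$ is injective, and $\Psi$ is invertible at $y$.

Since $\Psi$ vanishes only at $0$, it induces a proper, open, noninjective mapping $\mathbb R^n/L\to\mathbb R^n/\Psi(L)$ between spaces of equal dimension. This restricts to a proper local homeomorphism of the punctured spaces, hence a covering. In dimension at least three it would be injective by simple connectivity. In dimension at most one it would be injective by openness. So $L$ has codimension two.

Because $\Psi$ is a sum of a function of $\xi$ and a function of $\eta$, we have $L=L_\xi\times L_\eta$. There are three cases.

*Both factors have codimension one.* Then $\Psi=A'+B'\Pi_K$, where $K$ is a product of two half-spaces. This contradicts Lemma 2.4.

*The factor $L_\eta$ is the whole $\eta$-space.* Then $B\rho^\sharp=BP$, where $P$ is the symmetric Jacobian of $\rho^\sharp$ at any smooth point. For each $w$, (2.4) gives $Pw\in D^*\tilde p(0)(w)=D^*p(0)(w)$.

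Let $\tau^\nu$ be scales that produce the blow-up $\Gamma^\sharp$, and write $p=\nabla\psi$. The $\mathcal C^1$ functions $[\psi(\cdot+\tau^\nu w)-\psi]/\tau^\nu$ converge uniformly to $w\cdot p$. By (A), along a subsequence there are $\eta^\nu\to0$ with
$$[p(\eta^\nu+\tau^\nu w)-p(\eta^\nu)]/\tau^\nu\to Pw.$$
Passing to the limit in the invertibility inequality for $\Phi$ gives
$$|\Gamma^\sharp(\xi)-\Gamma^\sharp(\xi')+(A+BP)w|\ge c\,|(\xi-\xi',w)|.$$
So $\Psi$ is injective, a contradiction.

*The factor $L_\xi$ is the whole $\xi$-space.* Then $\Gamma^\sharp$ is linear and injective. Directional derivatives arise along every sequence of scales, so
$$\Psi_0=\Gamma^\sharp\xi+A\eta+B\rho(\eta),\qquad\tilde\Psi_0=\Gamma^\sharp\xi+A\eta+B\tilde\rho(\eta)$$
are blow-ups of $\Phi$ and $\tilde\Phi$. The first is injective. The second is regular, and it is not injective because it has $\Psi$ as a blow-up.

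If $\bar z_k=0$, then $\tilde\rho$ is the projection onto a tangent cone, which contradicts Lemma 2.4. Otherwise $\eta\in\mathbb R^2$. Choose a linear surjection $R:\mathbb R^n\to\mathbb R^2$ whose kernel is the range of $\Gamma^\sharp$. Then $RA+RB\rho$ is injective, while $RA+RB\tilde\rho$ is regular and not injective. This contradicts Lemma 4.2. □

## 5 Games that the data cannot distinguish

All our examples use one quadratic cost, shared by every agent. Agent 1 chooses $(\xi,t)$, where either $\xi=u\in\mathbb R^2$ or $\xi=(u,s)\in\mathbb R^2\times[-1,1]$. The two coordinates of an unconstrained vector $q\in\mathbb R^2$ belong to one or two other agents. Put
$$f=t-\tfrac12|u|^2+|u-q|^2,\qquad C_1=\{(\xi,t)\mid t\ge\gamma(\xi)\},\qquad\gamma=\tfrac12|\xi|^2+\varepsilon\phi.\tag{5.1}$$
Here $\nabla\phi$ is Lipschitz, $\phi(0)=0$ and $\nabla\phi(0)=0$. We take $\varepsilon>0$ so small that $\varepsilon\nabla\phi$ has Lipschitz constant at most $\frac12$, using one $\varepsilon$ for all the games being compared. Any further coordinate is unconstrained and adds half its square to $f$. Such coordinates decouple, and we suppress them.

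The origin is an equilibrium with $\bar z_1=(0,-1)$. The cost is convex in each agent's own variables, so variational equilibria are Nash equilibria. For $\lambda=1-v_t>0$, the equilibrium conditions are
$$t=\gamma(\xi),\qquad q=u+\tfrac12v_q,\qquad\lambda\nabla_u\gamma-u=v_u+v_q,\qquad\lambda\partial_s\gamma=v_s.\tag{5.2}$$
The last equation applies when $s$ is present and $|s|<1$.

**Lemma 5.1** (the model game). *In (5.1), condition (1.2) holds. The data depend on $\phi$ only through $D^*\nabla\phi(0)$, and the graphical derivatives only through that of $\nabla\phi$ at $0$. Put $\Lambda=\nabla(\gamma-\frac12|u|^2)$. Strong stability is equivalent to invertibility of $\Lambda$ at $0$, and (1.3) to its regularity there.*

**Proof.** Lemma 2.2 lets us replace $N_{C_1}$ by $\nabla\gamma\times N_{\{0\}}$, which proves the assertions about dependence on $\phi$. In particular, $G_1(w,0)=D^*\nabla\gamma(0)(w)\times\mathbb R$, and $G_1(w,\omega)=\emptyset$ for $\omega\ne0$. Every $b\in D^*\nabla\gamma(0)(w)$ satisfies $w\cdot b\ge\frac12|w|^2$. Since $H_{11}$ is positive semidefinite and the other $H_{kk}$ are positive definite, (1.2) follows. Eliminating $q$ from the flattened system leaves $\Lambda(\xi)=(v_u+v_q,v_s)$. The same elimination in (1.3) leaves $0\in D^*\Lambda(0)(w)$. □

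Let $(r,\theta)$ be polar coordinates for $u$. In the polar frame, a function $h=r^2g(\theta)$ has
$$\frac{\nabla h}{r}=(2g,g'),\qquad\nabla^2h=\begin{pmatrix}2g&g'\\g'&2g+g''\end{pmatrix}.\tag{5.3}$$
Homogeneous saddles of this form are the source of the known branching examples [6], [9]. Our task is to hide their winding number from the data.

**Theorem 5.2** (indistinguishable games from dimension three). *Let $n_1\ge3$, $n_-\ge2$ and $M\ge2$. There are $M$ games of the form (5.1) with the same data and the same graphical derivatives at the origin. In the first, the origin is strongly stable. The $m$th has exactly $m$ Nash equilibria, all of size $O(|v|)$, for every small tilt with $v_u+v_q\ne0$.*

**Proof.** Put $a=4\pi/(6M+3)$ and $b=2\pi/3$. For $m\le M$, consider the polytope of vectors in $[a,b]^{2m+2}$ with sum $2\pi$. Any one coordinate can take any value $\ell\in[a,b]$, because $(2\pi-\ell)/(2m+1)\in[a,b]$. Choose a smooth $2\pi$-periodic path $(\ell_j(\tau))_j$ in this polytope along which $\ell_1$ and $\ell_2$ each take every value in $[a,b]$.

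Starting at $\theta_1=0$, divide the circle into consecutive intervals with left endpoints $\theta_j(\tau)$ and lengths $\ell_j(\tau)$. On the $j$th interval define
$$g_m(\tau,\theta)=(-1)^{j-1}k_j^{-1}\sin\big(k_j(\theta-\theta_j)\big),\qquad k_j=\pi/\ell_j(\tau).$$
At a junction, both formulas equal $\pm(\theta-\theta_j(\tau))$, with the same sign, up to a smooth multiple of $(\theta-\theta_j(\tau))^3$. So $g_m$ is $\mathcal C^2$ on the torus. Positive and negative arches of every allowed length occur. Hence the range of $(g_m,\partial_\theta g_m,\partial_\theta^2g_m)$ is
$$J=\{(k^{-1}\sin\sigma,\ \cos\sigma,\ -k\sin\sigma)\mid\sigma\in\mathbb R,\ \tfrac32\le k\le\pi/a\},$$
which does not depend on $m$. On $J$, the determinant in (5.3) is
$$(4k^{-2}-2)\sin^2\sigma-\cos^2\sigma\le-\tfrac29.$$
The vector $(2g_m,\partial_\theta g_m)$ makes half a clockwise turn on each interval, while the polar frame makes one counterclockwise turn in all. The gradient in (5.3) therefore has winding number $-m$.

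Now use the familiar device of slow spiraling:
$$\phi_m=r^2g_m\big(\tau(r),\theta-\sqrt2\,\tau(r)\big),\qquad\tau(r)=\delta\log\log(3+1/r).$$
The quantities $r\tau'$ and $r^2\tau''$ are uniformly $O(\delta)$ and tend to $0$ as $r\to0$. So (5.3) holds for $\phi_m$ up to errors with the same two properties. In particular, $\nabla\phi_m$ is Lipschitz.

Fix a small $\delta>0$. For all small $|c|$, the mapping $\nabla\phi_m+cI$ has norm comparable to $r$ and winding number $-m$, and its Jacobian determinant is at most $-\frac19$ off the origin. It is therefore an $m$-sheeted covering of the punctured plane. Taking $c=(\lambda-1)/(\lambda\varepsilon)$ in (5.2) gives the number and size of the equilibria. For $m=1$, the inverse of $\nabla\phi_1$ has a bounded derivative off the origin, so it is Lipschitz. Lemma 5.1 gives strong stability.

Finally, as $u\to0$, the triple $(\theta,\tau,\theta-\sqrt2\tau)$ clusters at every point of the three-dimensional torus. The cluster points of
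$$\big(u/r,\ \nabla\phi_m(u)/r,\ \nabla^2\phi_m(u)\big)$$
are thus obtained from (5.3) with an arbitrary angle and an arbitrary element of $J$. They do not depend on $m$. The first two entries determine the graphical derivative of $\nabla\phi_m$ at $0$, and hence $\hat\partial(w\cdot\nabla\phi_m)(0)$. The coderivative consists of that set together with the vectors $Pw$, where $P$ runs over the third entries. Lemma 5.1 finishes the proof. □

By Theorem 4.3, semialgebraic sets in $\mathbb R^3$ cannot behave in this way. One more dimension provides room to store all the relevant Hessians inside a thin cusp.

**Theorem 5.3** (semialgebraic indistinguishable games from dimension four). *Let $n_1\ge4$, $n_-\ge2$ and $M\ge2$. There are $M$ games of the form (5.1) with semialgebraic strategy sets and the same data at the origin. In the first, the origin is strongly stable. The $m$th has at least $m$ Nash equilibria of size $O(|v|)$ for every small tilt with $v_s=v_t=0$ and $v_u+v_q\ne0$.*

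**Proof.** Call a function on an open planar set a *saddle* if it is semialgebraic and $\mathcal C^2$, with negative Hessian determinant. By (5.3), $h_m=r^2\cos((m+1)\theta)$ is a saddle off the origin, and $\nabla h_m$ covers the punctured plane $m$ times. The function $h_1$ is quadratic; let $P_0$ be its Hessian.

*Step 1: local surgery.* We claim that a saddle can be changed inside any disc about a point $a$, remaining a saddle, so that near $a$ it agrees with any prescribed saddle germ, up to translation and an affine summand.

Fix a semialgebraic $\mathcal C^2$ cutoff $\beta$, equal to $1$ near $0$ and supported in the unit disc. Suppose $h,\hat h$ have the same value and gradient at $a$, with Hessians $P,\hat P$ there. On the disc of radius $\sigma$ about $a$, the Hessian of
$$h+\beta((u-a)/\sigma)(\hat h-h)$$
differs from $P$ by at most $c|\hat P-P|+o(1)$ as $\sigma\to0$, where $c$ depends only on $\beta$. This proves the claim when $\hat P$ is close to $P$. The symmetric $2\times2$ matrices with negative determinant form a connected open set. So finitely many nested steps, through quadratic germs along a path, prove it in general.

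*Step 2: a common set of Hessians.* For $m\le M$, change $h_m$ within distance $\frac12$ of $(1,0)$ to a saddle $\hat h_m$ whose Hessian is $P_0$ on a common open disc $D$. Every Hessian of $h_m$ or $\hat h_m$ occurs as a Hessian of $\hat h_m$ on the annulus $\frac12\le r\le2$.

For each $m$ and each point of this annulus, Step 1 gives a compactly supported $\kappa$ such that $h_1+\kappa$ is a saddle whose Hessians include those of $\hat h_m$ near that point. By compactness, finitely many such functions cover all $m$ and the whole annulus. Replacing $\kappa$ by $\sigma^2\kappa((\cdot-a)/\sigma)$ leaves its set of Hessians unchanged. We may therefore give these functions disjoint supports in $D$. Let $\kappa$ now denote their sum, and put
$$\mathcal H=\{P_0+\nabla^2\kappa(u)\mid u\in D\},\qquad\psi_m=\hat h_m+\kappa.$$
Then $\mathcal H$ is a compact set of matrices with negative determinant. For every $m$, it is exactly the set of Hessians of $\psi_m$ off the origin, and it contains those of $h_m$.

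*Step 3: the cusp.* Define the semialgebraic function
$$\phi_m(u,s)=s^4\psi_m(u/s^2)\ \ (s\ne0),\qquad\phi_m(u,0)=h_m(u).$$
The difference $R=\phi_m-h_m$ is supported in $s^2/2\le|u|\le2s^2$ and is $\mathcal C^2$ off the origin. For $|s|\le1$,
$$\nabla R=O(s^2),\qquad\nabla^2_{uu}R=O(1),\qquad\nabla\partial_sR=O(|s|).\tag{5.4}$$
Thus $\nabla\phi_m$ is Lipschitz there. We claim that
$$D^*\nabla\phi_m(0)(w,\omega)=\{(Pw,0)\mid P\in\mathcal H\}.\tag{5.5}$$

Where $u\ne0$, the function $(w,\omega)\cdot\nabla\phi_m$ has gradient $(Pw,0)+O(|s|)$ with $P\in\mathcal H$. Every $P\in\mathcal H$ occurs arbitrarily near the origin. At a point $(0,s)$, the directional derivative of this function is $(u',s')\mapsto w\cdot\nabla h_m(u')$. A regular subgradient there has the form $(b,0)$, with $w\cdot\nabla h_m(u')\ge b\cdot u'$ for all $u'$.

Both sides of this inequality have mean zero on the unit circle, since $h_m$ is invariant under a nontrivial rotation. So equality holds throughout, and $b=\nabla^2h_m(u')w$ for any $u'\ne0$. This proves (5.5). By Lemma 5.1, the games have the same data.

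*Step 4: stability.* The mapping $\nabla\psi_1$ is a local diffeomorphism of the plane, and it is linear and nonsingular outside a compact set. It is therefore a global bi-Lipschitz diffeomorphism. The mappings $\nabla_u\phi_1(\cdot,s)$ are then bi-Lipschitz, uniformly in $s$. By (5.4), increments of $\Lambda=(\varepsilon\nabla_u\phi_1,\ s+\varepsilon\partial_s\phi_1)$ near $0$ satisfy
$$|\Delta\Lambda_1|\ge c|\Delta u|-c'|\Delta s|,\qquad|\Delta\Lambda_2|\ge|\Delta s|-o(1)(|\Delta u|+|\Delta s|),$$
with $c>0$. So $\Lambda$ is invertible at $0$, and the origin is strongly stable in the first game. For general $m$, the conditions (5.2) with $s=v_s=v_t=0$ reduce to $\varepsilon\nabla h_m(u)=v_u+v_q$, which has $m$ solutions. □

**Proof of Theorem 1.3.** In view of Lemma 2.1, part (a) follows from Theorem 3.1, Proposition 3.2 and Theorem 5.2. The classification in (b) follows from Proposition 3.2 and Theorems 4.3 and 5.3.

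For the last assertion of (b), take $\xi=u$ and $\phi=h_2$ in (5.1). This is a game version of the branching example in [9]. The argument for (5.5) shows that $D^*\nabla h_2(0)(w)$ consists of the vectors $\nabla^2h_2(u)w$ with $u\ne0$, so (1.3) holds. Yet $\nabla h_2$ is two-to-one off the origin. □

Graphical derivatives cannot be added to the negative part of (b), as they were in (a). By Lemma 2.3, for semialgebraic sets they determine strong stability in every dimension when combined with the data.
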